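# Triangular Flows with Algebraic Transformers Conserve the Latent Norm and Break Markov Equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

Triangular monotonic increasing (TMI) maps generate any positive density in any ordering of the variables, so an exact fit cannot orient edges within a Markov equivalence class. The maps used in practice are more special: the base is Gaussian, and each component is typically a polynomial, a rational function or a spline in its own variable. We ask which orderings such maps can fit exactly. We show that if an analytic model has two orderings in which every component is algebraic in its own variable, then both assign each observation the same latent norm and the same Jacobian determinant. This holds in every dimension and degree, and the dependence on earlier variables need not be algebraic. For two variables with normal margins, it follows that the edge is reversible exactly when the distribution is exchangeable. For any number of variables, the DAG is identified outside explicit second-order coincidences, without faithfulness, and each incorrect ordering loses a positive amount of likelihood at every fixed degree.

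## 1 Introduction

Conditional independence determines a causal DAG only up to its Markov equivalence class (MEC). Xi et al. (2023) observed that the MEC can be read from a generative model. The Jacobian of a TMI map records the independencies used in sparsest-permutation search (Raskutti and Uhler, 2018), so under faithfulness the sparsest such map finds the class.

They also proposed to orient the remaining edges by testing the fitted latents for independence (their Theorem 3.2). This step needs a restriction on the model class. In an exact fit, each latent is independent of the preceding variables by construction (Hyvärinen and Pajunen, 1999), and the test confirms whichever ordering was fitted. Their experiments, however, use sum-of-squares (SOS) flows (Jaini et al., 2019), whose components are polynomial in their own variable. These flows approximate every distribution but do not represent every distribution. This raises a question: *how much causal information is carried by the parametrization itself?*

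We study this question for all algebraic parametrizations at once. For an ordering $\sigma$, let $T^\sigma$ be the TMI map from $P_X$ to the standard Gaussian. Call $\sigma$ an *algebraic ordering* if each function $x_k\mapsto T^\sigma_k(x)$ satisfies a polynomial equation, whose coefficients may depend arbitrarily on the earlier variables. Our main result is a conservation law.

**Theorem 1.1.** *Let $\pi$ and $\sigma$ be algebraic orderings for a positive density on $\mathbb R^d$, and write $T=T^\pi$, $S=T^\sigma$. If $T$ is an analytic diffeomorphism of $\mathbb R^d$, then so is $S$, and for all $x$,*

$$\|S(x)\|=\|T(x)\|,\qquad \det J_S(x)=\det J_T(x). \tag{1}$$

*If $T$ is only an analytic diffeomorphism near $x^*=T^{-1}(0)$, the same conclusions hold near $x^*$.*

No regularity is assumed of the competing map $S$. Conversely, any two diffeomorphisms satisfying (1) generate the same distribution, and they do so under every spherically symmetric base density. Thus (1) describes exactly the ambiguity that remains when the ordering is unknown.

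We use the law to classify the reversible bivariate models (Theorem 3.1), to identify DAGs of any size (Theorem 3.2), and to separate orderings by likelihood (Proposition 3.3).

### 1.1 Related Works

**Identifiable Functional Models** Identifiability is known for additive noise (Hoyer et al., 2008; Peters et al., 2014), post-nonlinear models (Zhang and Hyvärinen, 2009), and location-scale models (Immer et al., 2023; Xia et al., 2026). These results allow more general noise and root distributions than ours. However, in both the true and the competing model, the parents act only through a location and a scale, up to a fixed transformation. Here they may change the whole shape of the conditional distribution.

The closest work is Khemakhem et al. (2021), who determine the reversible bivariate *affine* flows with Gaussian noise. They exclude richer flows on the grounds that universal approximation destroys identifiability. Our results show that exact identifiability survives. For general bijective mechanisms, Xi et al. (2025) derive a differential identity that couples the two directions, and note that a general analysis may need new techniques.

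**Maps that Preserve the Gaussian** If $S\circ T^{-1}$ is algebraic in all variables jointly, (1) is immediate from the transcendence of the exponential. That observation is classical, and to our recollection is due to Eidlin (see Kagan et al., 1973). Kivva et al. (2022) prove a related rigidity for piecewise affine maps, and radius-dependent rotations appear in Hyvärinen and Pajunen (1999). In our setting $S\circ T^{-1}$ can be transcendental, and each component is known to be algebraic in only one variable. We handle this by replacing marginalization with its Laplace approximation (Tierney and Kadane, 1986), which preserves algebraicity, and then proving that the approximation is exact along every algebraic ordering.

## 2 Algebraic Transformers and the Knothe–Rosenblatt Transport

Throughout, $P_X$ has an almost everywhere positive density $p$, the base is $N(0,I_d)$, and "analytic" means real-analytic. The TMI map in the ordering $\sigma$ is the Knothe–Rosenblatt (KR) transport

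$$T_k^\sigma(x)=\Phi^{-1}\big(F(x_k\mid x_j : j\text{ precedes }k\text{ in }\sigma)\big), \tag{2}$$

where $F$ is the conditional CDF and $\Phi$ is the standard normal CDF. We index components by variable rather than by position, and identify versions that agree almost everywhere. The function $x_k\mapsto T_k^\sigma(x)$ is the *transformer*. Its dependence on the preceding variables is the *conditioner*.

A *box* is a product of open intervals. A continuous function $f$ on a box is *algebraic of degree at most $N$* if $\Pi(x,f(x))=0$ for a non-zero polynomial $\Pi$ of degree at most $N$. The algebraic functions are exactly the continuous semialgebraic ones. An ordering is algebraic if each transformer is algebraic for almost every value of the preceding variables.

This covers SOS flows, monotone rational maps, splines (Durkan et al., 2019) and monotone ReLU networks. It also covers their inverses and their compositions in a fixed ordering, so it does not matter whether one parametrizes the map from data to noise or from noise to data.

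### 2.1 Structural Models and Curvature

An *algebraic SCM* on a DAG $\vec{\mathcal G}$ is a structural causal model

$$X_k=f_k(X_{Pa(k)},\epsilon_k),\qquad \epsilon\sim N(0,I_d), \tag{3}$$

where each $f_k$ is continuous and is an increasing algebraic bijection of $\mathbb R$ in $\epsilon_k$. Write its solution as $X=g(\epsilon)$. Then $T=g^{-1}$ is the KR map in every topological order, so every topological order is algebraic.

We call $x^*=g(0)$ the *noise-free point*. The SCM is *regular* if each $f_k$ is analytic near $(x^*_{Pa(k)},0)$ with $\partial f_k/\partial\epsilon_k>0$ there. Knots and kinks elsewhere are allowed.

For a function $h$, define

$$H(h)=\|\nabla h\|^2\,\Delta h-\nabla h^\top(\nabla^2h)\nabla h. \tag{4}$$

This is $\|\nabla h\|^2$ times the trace of the Hessian on $\nabla h^\perp$, a multiple of the mean curvature of the level set. It satisfies $H(\varphi\circ h)=(\varphi')^3H(h)$. A set of nodes $A$ is *ancestral* if it contains the parents of its members. For such an $A$ and $k\notin A$, let $H_{A,k}$ be the value at the origin of $H$ applied to $\epsilon_{A^c}\mapsto g_k(0_A,\epsilon_{A^c})$.

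## 3 Algebraic Flows and Causal Discovery

We begin with two variables. Let $T$ and $S$ be the KR maps in the orderings $(1,2)$ and $(2,1)$. Put $\epsilon=T(X)$, and let $U=T_1(X_1)$ and $V=S_2(X_2)$ be the normal scores. Reversal plainly requires the univariate map $S_2$ to be algebraic, which is automatic when $X_2$ is normal. The next result determines what else it requires.

**Theorem 3.1.** *Let the ordering $(1,2)$ and the map $S_2$ be algebraic. Assume either that $T$ is an analytic diffeomorphism, or that $T$ and $S$ are locally bi-Lipschitz homeomorphisms that are analytic on an open set of full measure. The following are equivalent.*

1. *The ordering $(2,1)$ is algebraic.*
2. *$(U,V)$ and $(V,U)$ have the same distribution.*
3. *For some function $\theta$,*
$$U=\epsilon_1,\qquad V=\epsilon_1\cos\theta(\|\epsilon\|)+\epsilon_2\sin\theta(\|\epsilon\|). \tag{5}$$

The direction is therefore lost only when the copula is unchanged by swapping the variables. The second regularity option accommodates splines with ReLU conditioners. The proof is in Section 6.1.4.

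Constant $\theta$ gives the Gaussian copulas, but there are others. Take $\cos\theta(r)=1/(2+2r^2)$ and $s=\sin\theta\ge\sqrt3/2$. Differentiating (5) gives $\partial V/\partial\epsilon_2\ge s-1/(4s)>0$, so $(U,V)$ is generated by an analytic algebraic SCM. It is reversible, and it is not Gaussian because its KR map is nonlinear.

For general DAGs, it is enough to inspect the mechanisms near one point.

**Theorem 3.2.** *Consider a regular algebraic SCM on $\vec{\mathcal G}$. Its algebraic orderings are exactly the topological orders of $\vec{\mathcal G}$ under any one of the following conditions.*

*(a) $H_{A,k}\ne0$ whenever $A$ is ancestral, $k\notin A$ and $Pa(k)\not\subseteq A$.*

*(b) At $(x^*,0)$, every $f_k$ has a non-negative gradient and a positive semidefinite Hessian, and for every edge $j\to k$ the function $(x_j,\epsilon_k)\mapsto f_k$ has $H\neq0$.*

*(c) For every edge $j\to k$, the component $T_k$ is not algebraic in $x_j$ near $x^*$.*

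*Moreover, if each $f_k$ in any regular algebraic SCM is replaced by $f_k+\sum_{j\in Pa(k)}t_{jk}(x_j-x_j^*)^2$, then (a) holds for all $t$ outside finitely many hyperplanes.*

In each case every exact algebraic fit equals $T$, so both the graph and the mechanisms are identified. Faithfulness is not used. Condition (b) concerns convex increasing mechanisms, such as positive-weight networks with convex algebraic activations. Condition (c) concerns conditioners built from functions such as $\tanh$ or $\exp$. The curvature in (a) is the same quantity that corrects half-space approximations to Gaussian probabilities (Breitung, 1984). The proof is in Section 6.1.5.

Finally, a failure of exact fit is visible in the population likelihood. Let $\mathcal Q^\sigma_N$ be the set of positive densities whose transformers in the ordering $\sigma$ have degree at most $N$, with arbitrary measurable conditioners.

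**Proposition 3.3.** *If $\sigma$ is not an algebraic ordering for $P_X$, then $\inf_{Q\in\mathcal Q_N^\sigma}\mathrm{KL}(P_X\|Q)>0$ for every $N$.*

*Proof.* Otherwise, Pinsker's inequality gives $Q_n\in\mathcal Q_N^\sigma$ converging to $P_X$ in total variation. The expected total variation distance between the conditionals of $X_k$ given its predecessors is at most $2\,\mathrm{TV}(P_X,Q_n)$. Along a subsequence, the transformers of $Q_n$ therefore converge pointwise to those of $P_X$, for almost every value of the predecessors. Fix such a value and normalize the annihilating polynomials to have unit coefficient vectors. Any limit point is a non-zero polynomial that annihilates the transformer of $P_X$. Hence $\sigma$ is algebraic, a contradiction. □

Under Theorem 3.2, once the model class contains the true flow, maximum likelihood thus selects exactly the topological orders. No increase in the capacity of the conditioner closes the gap.

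## 4 Challenges and Discussion

**Dependence on the Degree** The gap in Proposition 3.3 need not be uniform in $N$, because algebraic flows are universal approximators. Our results concern populations and give no sample size guarantee. A small gap is consistent with the nearly equal likelihoods reported by Xi et al. (2023).

**Dependence on the Base** The choice of independent base has no effect on Jacobian sparsity, but it matters here. On the unit square, the copula density $1+\frac12(2x_1-1)(6x_2^2-6x_2+1)$ has polynomial KR maps to the *uniform* base in both orderings, yet it is not exchangeable. We do not treat a freely learned base. In particular, our results justify comparing likelihoods, and do not justify testing the latents for independence alone.

## 5 A Worked Example

One might hope to resolve an MEC by applying Theorem 3.1 to one edge, or one adjacent transposition, at a time. An exact example shows that this can fail. Put $w=x_3-x_2^2$ and

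$$T(x)=\left(x_1,\ \frac{x_2}{\sqrt{1+x_1^2}},\ \frac{(1+x_1^2)w-x_1x_2}{\sqrt{1+x_1^2}},\ \frac{(1+w^2)x_4-wx_2}{\sqrt{1+w^2}}\right).$$

The edges are $1\to2$, $1\to3$, $2\to3$, $2\to4$ and $3\to4$. Direct calculation gives $\det J_T=\sqrt{1+w^2}$ and

$$\|T\|^2=w^2+x_2^2+\frac{w^2x_2^2}{1+w^2}+(1+w^2)(x_1^2+x_4^2)-2wx_2(x_1+x_4).$$

Both expressions are symmetric in $x_1$ and $x_4$. Hence $(4,2,3,1)$ is also an algebraic ordering, and its DAG is Markov equivalent to the first.

However, no adjacent transposition of $(1,2,3,4)$ is algebraic. If one were, its KR map would be analytic by Theorem 1.1. By Lemma 6.1 below, Theorem 3.1 would then apply to the transposed pair given *every* value of the earlier variables. Setting those variables to zero, the three possible pairs are

$$\big(z,\ z'\sqrt{1+z^2}\big),\qquad \big(z,\ z^2+z'\big),\qquad \big(z,\ z'/\sqrt{1+z^2}\big),$$

with $z,z'$ independent standard normals. In each pair the second variable is even in $z$. In (5) this forces $\cos\theta=0$, and hence independence, but none of these pairs is independent.

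Thus the edge $1\to2$ is irreversible in the margin $(X_1,X_2)$, yet reversed in an exact algebraic model of all four variables. This is why the proof of Theorem 1.1 must compare two arbitrary orderings directly.

## 6 Supplementary Material

### 6.1 Proofs

The density of a flow has the form $Ke^{-R/2}$, up to a constant. We first show that algebraic dependence separates the two factors, and then carry this separation through a sequence of variable eliminations.

#### 6.1.1 Algebraic Dependence on Some Variables

Analytic algebraic functions are called Nash functions. They are closed under arithmetic operations, positive square roots, composition and the implicit function theorem (Bochnak et al., 1998, Chapters 2 and 8). We also use the following classical fact.

**(E)** *Let $\Omega$ be an algebraically closed field of characteristic zero. If $a,b\in\Omega[[t]]$ are algebraic over $\Omega(t)$, $b\neq0$, and $b'/b=a'$, then $a$ and $b$ are constant.*

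Indeed, on the smooth projective curve with function field $\Omega(t,a,b)$, the form $db/b$ has at most simple poles. A non-constant $a$ has a pole, at which $da$ has a pole of order at least two.

An analytic function on a box is *algebraic in $x_I$* if it is algebraic for every fixed value of the remaining variables $w=x_{-I}$. The next lemma is the usual determinant argument for separately algebraic functions (cf. Bochner and Martin, 1948).

**Lemma 6.1.** *For $f$ analytic on a box, the following are equivalent.*

*(i) $f(w,\cdot)$ is algebraic for a set of $w$ of positive measure.*

*(ii) $f$ satisfies a non-zero polynomial relation in $(x_I,f)$ whose coefficients are analytic in $w$.*

*(iii) $f$ is algebraic in $x_I$.*

*Proof.* List the monomials $m_1,\dots,m_n$ of degree at most $N$ in $(x_I,f)$. For fixed $w$, they are linearly dependent functions of $x_I$ exactly when $\det(m_\mu(w,t_\nu))=0$ for all points $t_1,\dots,t_n$. These determinants are analytic in $w$.

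Under (i), for some $N$ they all vanish on a set of positive measure, and hence identically. Take a largest minor that is not identically zero, and border it with one more monomial and one variable point. Expanding the resulting zero determinant gives (ii). Under (ii), the determinants vanish for a dense set of $w$, hence for all $w$, which gives (iii). Clearly (iii) implies (i). □

By (i) and analytic continuation, being algebraic in $x_I$ passes from a sub-box to the whole box. By (ii), it is preserved by differentiation in *any* variable, as one sees by differentiating the minimal polynomial of $f$.

**Lemma 6.2.** *Let $j\ne k$. Let $R$ and $K>0$ be analytic on a box around $0$ and algebraic in $x_k$. Suppose that $\partial_k(\log K-R/2)$ is algebraic in $x_j$. Then*

$$\hat R=R-R|_{x_k=0},\qquad \hat K=K/K|_{x_k=0}$$

*are algebraic in $(x_j,x_k)$.*

*Proof.* Let $\Omega$ be an algebraic closure of the fraction field of analytic functions of $x_{-k}$. Let $\mathcal M$ be the fraction field of analytic functions of $x_{-\{j,k\}}$, and let $\Omega_0\subseteq\Omega$ be the algebraic closure of $\mathcal M(x_j)$.

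Taylor expansion in $t=x_k$ places $\hat R$ and $\hat K$ in $\Omega[[t]]$, where they are algebraic over $\Omega(t)$ by Lemma 6.1. The Taylor coefficients of $\partial_k(\log K-R/2)$ are algebraic in $x_j$, so they lie in $\Omega_0$. Integrating and exponentiating gives $\hat Ke^{-\hat R/2}\in\Omega_0[[t]]$.

Let an automorphism $\tau$ of $\Omega$ over $\Omega_0$ act on coefficients. It preserves algebraicity and fixes $\hat Ke^{-\hat R/2}$, so

$$\hat K^\tau/\hat K=\exp\big((\hat R^\tau-\hat R)/2\big).$$

By (E) and the values at $t=0$, we get $\hat R^\tau=\hat R$ and $\hat K^\tau=\hat K$. Every element of $\Omega\setminus\Omega_0$ is transcendental over $\Omega_0$, and so is moved by some $\tau$. Hence both series lie in $\Omega_0[[t]]$.

Expand the coefficients of their polynomial relations in a basis of $\Omega$ over $\Omega_0$. This gives non-zero relations over $\Omega_0$. Both series are therefore algebraic over $\mathcal M(x_j,t)$, which is condition (ii) of Lemma 6.1. □

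The next lemma removes the need for any regularity of the competing flow.

**Lemma 6.3.** *Let $L$ be analytic on a box. Suppose that for almost every $w=x_{-j}$ we have $L(w,\cdot)=\log b-a$ for some analytic algebraic functions $a$ and $b>0$. Then every first partial derivative of $L$ is algebraic in $x_j$.*

*Proof.* We use three standard properties of the o-minimal structure $\mathbb R_{\mathrm{an}}$, generated by analytic functions restricted to compact boxes (van den Dries and Miller, 1996):

- A definable set of positive measure has non-empty interior.
- A definable family of non-empty sets has a definable selection.
- A definable function on a box is analytic on some sub-box.

Shrink the box so that $L$ is definable. Pairs of semialgebraic functions of $x_j$ fall into countably many semialgebraic families $(a_\lambda,b_\lambda)$, one for each choice of defining formulas. For each family, the set of $(w,\lambda)$ such that

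$$b_\lambda>0\quad\text{and}\quad\partial_jL(w,\cdot)=b_\lambda'/b_\lambda-a_\lambda'$$

is definable. For some family its projection to $w$ has positive measure, and so contains a box. Select $\lambda(w)$ definably, and pass to a sub-box on which $a=a_{\lambda(w)}(x_j)$ and $b=b_{\lambda(w)}(x_j)$ are jointly analytic.

On this sub-box, $L-\log b+a$ does not depend on $x_j$. Each first partial derivative of $L$ is therefore algebraic in $x_j$ there, and hence on the original box. □

#### 6.1.2 Laplace Marginalization

Consider pairs $(R,K)$ of functions analytic near $0$, where $K>0$ and $R$ has a non-degenerate minimum $R(0)=0$. We shrink neighbourhoods as needed. For a set of variables $I$, let $x_I=\eta(x_{-I})$ be the local solution of $\nabla_IR=0$, and define

$$\mathsf L_I(R,K)=\Big(R,\ K\det\big(\tfrac12\nabla_I^2R\big)^{-1/2}\Big)\Big|_{x_I=\eta}. \tag{6}$$

This is a pair of the same kind in the remaining variables. The Hessian of its first entry is a Schur complement of $\nabla^2R$. The Schur determinant formula then gives, for disjoint $I$ and $I'$,

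$$\mathsf L_I\mathsf L_{I'}=\mathsf L_{I\cup I'}=\mathsf L_{I'}\mathsf L_I. \tag{7}$$

Write $(R_k,K_k)=\mathsf L_{\{k+1,\dots,d\}}(R,K)$. Call the pair *admissible* if $R_k$ and $K_k$ are algebraic in $x_k$ for every $k$.

**Lemma 6.4.** *Let $(R,K)$ be admissible, and suppose that every first partial derivative of $\log K-R/2$ is algebraic in $x_j$. Then $R_k$ and $K_k$ are algebraic in $x_{\{j,k\}}$ for all $k\ge j$. Moreover, $\mathsf L_j(R,K)$ is admissible in the remaining variables, taken in their original order.*

*Proof.* Put $L_k=\log K_k-R_k/2$. Let $k>j$, and suppose that the first partial derivatives of $L_k$ are algebraic in $x_j$, as they are for $k=d$. By Lemma 6.2, $\hat R_k$ and $\hat K_k$ are algebraic in $(x_j,x_k)$. The minimizer $\eta$ of $R_k$ in $x_k$ solves $\partial_k\hat R_k=0$, so it is algebraic in $x_j$. Therefore

$$R_k-R_{k-1}=\hat R_k-\hat R_k|_{\eta},\qquad \frac{K_k}{K_{k-1}}=\hat K_k\cdot\frac{(\partial_k^2\hat R_k/2)^{1/2}}{\hat K_k}\bigg|_{\eta} \tag{8}$$

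are algebraic in $(x_j,x_k)$. It follows that the first partial derivatives of $L_k-L_{k-1}$, and hence of $L_{k-1}$, are algebraic in $x_j$. By downward induction, the conclusion about (8) holds for every $k>j$.

The functions $R_j$ and $K_j$ are algebraic in $x_j$ by admissibility. We recover $R_k$ and $K_k$ from them by adding and multiplying the expressions (8), of which only the last involves $x_k$. This proves the first claim.

By (7), the $k$-th marginal pair of $\mathsf L_j(R,K)$ is $(R_k,K_k)$ for $k<j$, and is $\mathsf L_j(R_k,K_k)$ for $k>j$. The former is algebraic in $x_k$ by assumption. The latter is algebraic in $x_k$ by the first claim and (6). □

#### 6.1.3 Proof of Theorem 1.1

We show that Laplace marginalization is exact for a variable whose full conditional has an algebraic transformer. Say that $(R,K)$ *represents* $p$ on a set if $p=(2\pi)^{-d/2}Ke^{-R/2}$ almost everywhere on that set. Call the representation *global* if it holds on $\mathbb R^d$, with $R$ and $K>0$ analytic there and $R\to\infty$ at infinity.

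**Lemma 6.5.** *Let an admissible pair $(R,K)$ represent $p$ near $0$. Suppose that $S_j=\Phi^{-1}(F(x_j\mid x_{-j}))$ is algebraic in $x_j$ for almost every $x_{-j}$. Then $(\tilde R,\tilde K)=\mathsf L_j(R,K)$ is admissible and represents the marginal density $p_{-j}$ near $0$. Furthermore, $S_j$ has a version that is analytic near $0$ and satisfies*

$$R=\tilde R+S_j^2,\qquad K=\tilde K\,\partial_jS_j. \tag{9}$$

*If the first representation is global, so is the second, and $S_j$ is analytic and satisfies (9) on $\mathbb R^d$.*

*Proof.* For almost every $w=x_{-j}$ near $0$, the function $\Phi(S_j(w,\cdot))$ is a primitive of $p(w,\cdot)/p_{-j}(w)$. Hence $S_j(w,\cdot)$ is analytic with positive derivative on a fixed interval around $0$, and

$$Ke^{-R/2}=(2\pi)^{(d-1)/2}\,p_{-j}(w)\,\partial_jS_j\,e^{-S_j^2/2}. \tag{10}$$

By Lemma 6.3, the hypothesis of Lemma 6.4 holds. So $(\tilde R,\tilde K)$ is admissible, and $R$ and $K$ are algebraic in $x_j$. Applying (E) to (10), we find that

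$$a(w)=R-S_j^2,\qquad b(w)=K/\partial_jS_j$$

do not depend on $x_j$.

At the minimizer $x_j=\eta(w)$ we have $0=\partial_jR=2S_j\,\partial_jS_j$. At that point, therefore, $S_j=0$ and $\partial_j^2R/2=(\partial_jS_j)^2$. Comparison with (6) gives $a=\tilde R$ and $b=\tilde K$. This proves (9), and (10) then gives the representation of $p_{-j}$. The analytic version of $S_j$ is $\int_{\eta(w)}^{x_j}K(w,t)\,dt/\tilde K(w)$.

In the global case, $R$ and $K$ are algebraic in $x_j$ on all of $\mathbb R^d$, so the identities defining $a$ and $b$ hold on almost every whole line. On these lines, the analytic functions

$$M=\partial_jR/(2K),\qquad \delta=\partial_jM/K$$

equal $S_j/b$ and $b^{-2}$. By continuity, $\delta$ is non-negative and depends only on $w$. If $\delta(w)=0$, then $M(w,\cdot)$ is constant and $R(w,\cdot)$ is monotone, which contradicts $R\to\infty$. Thus $b=\delta^{-1/2}$, $S_j=bM$ and $a=R-S_j^2$ are analytic everywhere. Finally, $a(w)=\min_{x_j}R$, since $M$ vanishes at a minimizer. Hence $a\to\infty$ at infinity. □

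*Proof of Theorem 1.1.* Relabel and translate so that $\pi=(1,\dots,d)$ and $x^*=0$. The pair $(R,K)=(\|T\|^2,\det J_T)$ represents $p$ near $0$, and does so globally if $T$ is an analytic diffeomorphism of $\mathbb R^d$.

The minimum of $R$ in $x_d$ is attained where $T_d=0$, and there $\partial_d^2R/2=(\partial_dT_d)^2$. Repeating this observation gives

$$R_k=\sum_{i\le k}T_i^2,\qquad K_k=\prod_{i\le k}\partial_iT_i. \tag{11}$$

The pair is therefore admissible, because $\pi$ is algebraic.

Apply Lemma 6.5 to the last variable of $\sigma$, then to the next-to-last variable in the resulting marginal, and so on. After $d$ steps the remaining pair is the constant $(0,1)$, since $R(0)=0$ and the total mass is one. Combining the identities (9) gives $R=\|S\|^2$ and $K=\det J_S$, which is (1). In the global case $S$ is a proper local diffeomorphism of $\mathbb R^d$, and hence a diffeomorphism. □

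#### 6.1.4 Proof of Theorem 3.1

*(1) implies (3).* We first show that $\|S\|=\|T\|$. Under the first regularity option this is Theorem 1.1. Under the second, work on a box where both maps are analytic, translated to contain $0$. There

$$T_1'\,\partial_2T_2\,e^{-\|T\|^2/2}=S_2'\,\partial_1S_1\,e^{-\|S\|^2/2}. \tag{12}$$

The logarithmic derivative of the right side in $x_2$ is algebraic in $x_1$. So Lemma 6.2 applies to the pair $(T_2^2,\partial_2T_2)$. With $c(x_1)=\partial_2T_2(x_1,0)$, it shows that $T_2\,\partial_2T_2$ and $\partial_2T_2/c$ are jointly algebraic. So is their ratio $cT_2$, and so is $\partial_2(cT_2)|_{x_2=0}=c^2$. Hence $T_2$ is jointly algebraic, and by symmetry so is $S_1$.

By (E) and (12), $\|S\|^2-\|T\|^2$ is constant on the box. This locally Lipschitz function thus has zero gradient almost everywhere, and is constant on $\mathbb R^2$. It is non-negative at $T^{-1}(0)$ and non-positive at $S^{-1}(0)$, so it vanishes.

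The homeomorphism $\Psi=S\circ T^{-1}$ now preserves both the norm and the Gaussian measure. For bounded continuous $h$, the averages of $h\circ\Psi$ and $h$ over the centred circle of radius $r$ therefore agree for almost every $r$, and by continuity for every $r$. A homeomorphism of a circle that preserves arc length is a rotation or a reflection. Taking the second coordinate of $\Psi$ gives (5).

*(3) implies (2).* In polar coordinates $\epsilon=r(\cos t,\sin t)$, we have $(U,V)=r(\cos t,\cos(\theta(r)-t))$. Given $r$, the substitution $t\mapsto\theta(r)-t$ preserves the uniform law of $t$ and swaps $U$ with $V$.

*(2) implies (1).* The conditional law of $U$ given $V$ is the same kernel as that of $V$ given $U$. Hence

$$S_1(x_1,x_2)=T_2\big(T_1^{-1}(S_2(x_2)),\ S_2^{-1}(T_1(x_1))\big),$$

which is a composition of algebraic functions of $x_1$. □

#### 6.1.5 Proof of Theorem 3.2

Label the nodes in a topological order.

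*Condition (a).* Suppose that $\sigma$ is algebraic but not topological, and put $S=T^\sigma$. Let $k$ be the first node of $\sigma$ that precedes one of its parents, and let $A$ be the set of nodes before $k$. Then $A$ is ancestral and $Pa(k)\not\subseteq A$. Also $S_i=T_i$ for $i\in A$, because $\sigma$ orders $A$ topologically.

By Theorem 1.1, near the origin $S\circ g$ preserves the norm and has Jacobian determinant one. It also fixes the coordinates in $A$. Hence $\psi(z)=S_{A^c}(g(0_A,z))$ preserves the norm and has determinant one. Expand

$$\psi(z)=Q\big(z+q(z)\big)+O(\|z\|^3),$$

where $Q$ is orthogonal and $q$ is homogeneous quadratic. The cubic term of $\|\psi\|^2$ gives $z\cdot q(z)=0$, and the linear term of the determinant gives $\operatorname{div}q=0$. Therefore

$$0=\Delta(z\cdot q)=2\operatorname{div}q+z\cdot\Delta q=z\cdot\Delta q,$$

so the constant vector $\Delta q$ is zero.

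Let $n$ be the $k$-th row of $Q$. At the origin,

$$\nabla\psi_k=n,\qquad \Delta\psi_k=n\cdot\Delta q=0,\qquad n^\top(\nabla^2\psi_k)n=2\,n\cdot q(n)=0.$$

Thus $H(\psi_k)=0$ there. But $\psi_k(z)=S_k(x_A^*,g_k(0_A,z))$ with $\partial_kS_k>0$. Hence $H_{A,k}=0$, contradicting (a).

*Condition (b).* We show that (b) implies (a). Fix $A$ and $k$ as in (a), and take derivatives at the origin in $\epsilon_{A^c}$. Let $D$ be the Jacobian of $(g_{Pa(k)},\epsilon_k)$. The chain rule gives

$$\nabla^2g_k=D^\top(\nabla^2f_k)D+\sum_{i\in Pa(k)}\partial_if_k\,\nabla^2g_i. \tag{13}$$

By induction along the graph, every term is positive semidefinite.

Let $j$ be the last parent of $k$ outside $A$. Choose $\xi\ne0$ in the span of $e_j$ and $e_k$, orthogonal to $\nabla g_k$. No other parent of $k$ depends on $\epsilon_j$ or $\epsilon_k$. So $D\xi$ is a non-zero vector in the $(x_j,\epsilon_k)$-plane, orthogonal to $\nabla f_k$. The edge condition and (13) then give $\xi^\top(\nabla^2g_k)\xi>0$. The trace of $\nabla^2g_k$ on $\nabla g_k^\perp$ is therefore positive, and $H_{A,k}>0$.

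*Condition (c).* Let $j$ be the last node of an algebraic ordering. As in the proof of Lemma 6.5, Lemma 6.4 applies to the pair (11). It shows that $T_k^2=R_k-R_{k-1}$, and hence $T_k$, is algebraic in $x_j$ near $x^*$ for every $k>j$. By (c), $j$ has no children. Deleting $j$ leaves a regular algebraic SCM that satisfies (c), and induction shows that the ordering is topological.

*Perturbations.* The added terms keep the SCM regular and algebraic. They change neither $x^*$ nor any first derivative there. By (13), $H_{A,k}$ is therefore an affine function of $t$. For $j\in Pa(k)\setminus A$, the coefficient of $t_{jk}$ is

$$2\big(\|\nabla g_k\|^2\|\nabla g_j\|^2-(\nabla g_k\cdot\nabla g_j)^2\big).$$

This is positive, because the two gradients are distinct rows of the invertible triangular matrix $\partial g_{A^c}/\partial\epsilon_{A^c}$. Each of the finitely many equations $H_{A,k}=0$ thus defines a hyperplane. □
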